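\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Eu}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The sample complexity of Euler-characteristic estimation for point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

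\begin{document}

\begin{abstract}
Recovering the homology of a manifold of reach $1$ and volume $V$ takes on the order of $V\log V$ random samples. We show that polynomially fewer uniform samples suffice to estimate the Euler characteristic per unit volume to any fixed accuracy. For regions in $\R^d$, the sample complexity is $\Theta(V^{d/(d+1)})$. For closed surfaces it is $\Theta(V^{2/3})$, and for closed $d$-manifolds it is $O(V^{(d+1)/(d+2)})$, regardless of the ambient dimension. For regions, the multiples of the Euler characteristic are the only linear combinations of Betti numbers for which one exponent below $1$ works at every accuracy.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{reach} of a closed set $M\subset\R^D$ is the largest $\tau$ such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. If $M$ is a manifold and we choose units so that $\tau=1$, then its volume $V$ is comparable to the number of unit balls that are needed to cover it, and its Betti numbers can be as large as a constant times $V$.

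Niyogi, Smale, and Weinberger \cite{NSW} proved that $O(V\log V)$ uniform samples determine the homology of $M$, and Balakrishnan et al.\ \cite{B12,B13} proved a matching lower bound. That lower bound hides a single component among about $V$ others. It leaves open how many samples are needed to learn the topology \emph{approximately}, and in particular whether the sample has to cover the manifold at all. When $n\ll V$, most sample points have no other sample point within distance $1$, so the usual complexes bear no resemblance to $M$.

In this paper we study this question for the Euler characteristic $\chi$. We observe $n$ independent uniform points of an unknown $M$ with $\vol M\le V$, and we must estimate $\chi(M)$ to within $\eps\vol M$. A sample of size $V^{1-1/k}$ is just large enough to contain a few groups of $k$ nearby points. The problem is therefore to find the least $k$ for which the statistics of $k$-point configurations determine $\chi$.

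Our first result settles the dependence on $V$ for full-dimensional supports.

\begin{theoremA}[Theorems \ref{thm:upper} and \ref{thm:lower}]
Let $d\ge1$, and fix a sufficiently small $\eps>0$. For compact regions in $\R^d$ whose boundary has reach at least $1$, the sample complexity of estimating $\chi$ is $\Theta(V^{d/(d+1)})$. The lower bound holds even for disjoint unions of nearly round ellipsoids.
\end{theoremA}

Our second result concerns the noiseless model of \cite{NSW}. Closed manifolds of odd dimension have $\chi=0$, so only even dimensions are of interest.

\begin{theoremB}[Theorems \ref{thm:upper} and \ref{thm:lower}]
Fix a sufficiently small $\eps>0$. For closed surfaces in $\R^D$ of reach at least $1$, the sample complexity of estimating $\chi$ is $\Theta(V^{2/3})$. For closed $d$-manifolds of reach at least $1$, it is $O(V^{(d+1)/(d+2)})$. The constants do not depend on $D$.
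\end{theoremB}

\begin{remark}
All of our upper bounds are polynomial in $1/\eps$. They assume no bound on the derivatives of the curvature, which may oscillate at the scale of the configurations that we count.
\end{remark}

Finally, this behavior characterizes $\chi$.

\begin{theoremC}[Theorem \ref{thm:only}]
Let $I$ be a linear combination of the Betti numbers of regions in $\R^d$ that is not a multiple of $\chi$. For every $\alpha<1$, there is an $\eps>0$ at which estimating $I$ requires at least $V^\alpha$ samples for all large $V$.
\end{theoremC}

We do not determine the exact exponent for closed manifolds of even dimension $d\ge4$. Our upper bounds also need uniform sampling, and Remark \ref{rem:density} shows that bounds on the density would not be enough.

\subsection*{Applications}
If the support is a union of separated contractible clusters, then $\chi$ is the number of clusters. By Theorem A, one can count $N$ clusters of bounded volume to within one percent from $O(N^{d/(d+1)})$ points, although almost all of the clusters are never sampled. Similarly, Theorem B estimates the genus per unit area of a connected surface.

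\subsection*{Related Work}
Earlier work on the sample complexity of topological inference \cite{NSW,B12,B13,Wein} concentrates on exact recovery. Gorski \cite{Gor} recently recovered first homology from geometric graphs of bounded average degree, but there the manifold is fixed and the sample becomes dense in it. Elek \cite{Elek} approximated normalized Betti numbers in a query model that reveals entire neighborhoods of random vertices.

The closest statistical result is due to Klusowski and Wu \cite{KW}. They estimated the number of components of a chordal graph with $N$ vertices, bounded degree, and clique number $\omega$ from $\Theta(N^{1-1/\omega})$ sampled vertices. In their setting, Euler's formula supplies the local statistic; in ours, the main task is to find the statistic and its least order. Our lower bounds follow the moment-matching method of \cite{RRSS,KW}. The square root in Theorem A for $d=1$ is the birthday phenomenon that Kearns and Ron \cite{KR} used to test unions of intervals.

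On the geometric side, Lachi\`eze-Rey \cite{LR} gave a three-point formula for $\chi$ of planar regions. The distribution of \emph{geodesic} distances determines $\chi$ of a closed surface \cite{MN}; our lower bound shows that the distribution of Euclidean distances does not do so linearly. Hickok and Blumberg \cite{HB} estimated curvature from the $r^2$ coefficient of point counts in geodesic balls, and our surface statistic extracts the corresponding coefficient from Euclidean pairs and triples. We also draw on null Lagrangians \cite{BCO} and on simplex volumes as measures of curvature \cite{LW}. Our ellipsoid construction is related to the non-identifiability of spheroid populations from plane sections \cite{CO}. Theorem C is a statistical counterpart of Minsky and Papert's theorem on topological predicates of finite order \cite{MP}.

\subsection*{Organization}
Section \ref{sec:background} fixes the model. Section \ref{sec:method} constructs the estimators. We prove the upper bounds in Section \ref{sec:convergence} and the lower bounds in Section \ref{sec:optimality}. The Appendix contains four technical lemmas.

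\section{Background}\label{sec:background}

Let $\cR_d$ be the class of nonempty compact $d$-dimensional $C^\infty$ submanifolds with boundary of $\R^d$ whose boundary has reach at least $1$. We call these \emph{regions}. For $D>d$, let $\cM_{d,D}$ be the class of nonempty closed $d$-dimensional $C^\infty$ submanifolds of $\R^D$ of reach at least $1$. Members of either class may be disconnected. We write $\vol$ for $d$-dimensional volume and $\omega_d$ for the volume of the unit $d$-ball. Unless we say otherwise, constants depend only on $d$.

\begin{definition}
For a class $\cC$ and an invariant $I$, the \emph{sample complexity} $n_I(\cC,V,\eps)$ is the least $n$ for which some estimator $\hat I$, computed from $n$ independent uniform points of $M$, satisfies
\[
\mathbb{P}\big[\,|\hat I-I(M)|\le\eps\vol M\,\big]\ge 2/3
\qquad\text{for all }M\in\cC\text{ with }\vol M\le V .
\]
\end{definition}

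We use the following standard consequences of the reach condition \cite{Fed,NSW,AL}.

If $M\in\cR_d$, then the two open unit balls tangent to $\partial M$ at any point lie inside and outside $M$, respectively. The principal curvatures $k_i$ of $\partial M$ satisfy $|k_i|\le1$. With $\mathbf n$ the outward normal, the map $(y,s)\mapsto y+s\mathbf n(y)$ embeds $\partial M\times(-1,1)$ with Jacobian $\prod_i(1+sk_i)$. In particular, the area of $\partial M$ is at most $C\vol M$.

If $M\in\cM_{d,D}$ and $p\in M$, then there is a smooth map $u$ from the ball of radius $c_0$ in $T_pM\cong\R^d$ to the normal space $\R^{D-d}$ whose graph lies in $M$ and contains $M\cap B(p,c_0)$. It satisfies $u(0)=0$, $\nabla u(0)=0$, and $|\nabla^2u|\le C$. We call $u$ the \emph{chart at $p$}.

For a symmetric $d\times d$ matrix $A$ whose entries are vectors, put $\Eu(A)=\E\det(\langle\zeta,A_{ab}\rangle)_{a,b}$, where $\zeta$ is a standard Gaussian vector. For even $d$, this is a fixed polynomial in the inner products of the entries of $A$. Hopf's theorem on the degree of the Gauss map \cite[\S6]{Mil} and the Gauss--Bonnet theorem for submanifolds \cite{All} state that
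\begin{align}
\int_{\partial M}k_1\cdots k_{d-1}&=d\,\omega_d\,\chi(M) &&(M\in\cR_d),\label{eq:hopf}\\
\int_M\Eu(\mathrm{II})&=(2\pi)^{d/2}\chi(M) &&(M\in\cM_{d,D},\ d\text{ even}),\label{eq:gb}
\end{align}
where $\mathrm{II}$ is the second fundamental form in an orthonormal frame. In both classes, we therefore have $\vol M\ge c$, $|\chi(M)|\le C\vol M$, and $\vol(M\cap B(x,c_0))\le C$ for $x\in M$.

On real symmetric $d\times d$ matrices, let $\det(\partial_A)$ be the determinant of the matrix of operators $\frac12(1+\delta_{ab})\,\partial/\partial A_{ab}$. It satisfies $\det(\partial_A)e^{\tr AS}=\det S\cdot e^{\tr AS}$ for symmetric $S$, so it is invariant under orthogonal changes of basis. The symmetric Cayley identity \cite{CSS} states that, for positive definite $A$,
\begin{equation}\label{eq:cayley}
\det(\partial_A)(\det A)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{d-1}2\big)(\det A)^{s-1}.
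\end{equation}

\section{Estimating the Euler characteristic via small configurations}\label{sec:method}

\subsection{From local formulas to estimators}

\begin{definition}\label{def:formula}
A class $\cC$ \emph{has a $k$-point formula} if there are constants $C,\gamma,r_0>0$ with the following property. For each $r<r_0$, there are measurable functions $h_j$ of $j$ points ($1\le j\le k$) that are bounded by $r^{-C}$, vanish on tuples of diameter greater than $Cr$, and satisfy
\[
\Big|\sum_{j=1}^k\int_{M^j}h_j-\chi(M)\Big|\le Cr^\gamma\vol M\qquad\text{for all }M\in\cC .
\]
\end{definition}

Let $\bar h_j$ be the average of $h_j$ over ordered tuples of distinct sample points. For a second radius $s$, let $\hat v$ be $\omega_ds^d$ divided by the fraction of sample pairs at distance at most $s$, with $\hat v=0$ if there are no such pairs. Our estimate is
\begin{equation}\label{eq:estimator}
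\hat\chi=\sum_{j=1}^k\hat v^{\,j}\,\bar h_j .
\end{equation}
We now construct formulas with $k=d+1$ for regions, $k=d+2$ for closed manifolds, and $k=3$ for surfaces.

\subsection{Regions}

\begin{proposition}\label{prop:region}
The class $\cR_d$ has a $(d+1)$-point formula.
\end{proposition}

\begin{proof}
Let $\kappa$ be a smooth radial probability density supported in the unit ball, and let $\kappa_r=r^{-d}\kappa(\cdot/r)$ with $r<1/4$. Put $\varphi_1=\mathbf 1_M*\kappa_r$ and
\[
F(\varphi)=\int_{\R^d}\varphi\,\det(-\nabla^2\varphi).
\]
Because the determinant is linear in each row, $F(\varphi_1)$ is the integral over $M^{d+1}$ of
\[
h(x_0,\dots,x_d)=\int\kappa_r(z-x_0)\det\big(-\partial_a\partial_b\kappa_r(z-x_a)\big)_{a,b=1}^d\,dz .
\]
This kernel is $O(r^{-d(d+2)})$ and vanishes on tuples of diameter greater than $2r$.

Let $\delta$ be the signed distance to $\partial M$, negative inside $M$. Set $\Phi(t)=\int_{z^1\ge t}\kappa$, $\psi=-\Phi'\ge0$, and $\varphi_0=\Phi(\delta/r)$. At $y+s\mathbf n(y)$, the eigenvalues of $-\nabla^2\varphi_0$ are $r^{-2}\psi'(s/r)$ and $r^{-1}\psi(s/r)k_i/(1+sk_i)$. The denominators cancel the Jacobian, so \eqref{eq:hopf} and an integration by parts give
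\begin{equation}\label{eq:model}
r^dF(\varphi_0)=\int_{\partial M}k_1\cdots k_{d-1}\int_\R\Phi\,\psi'\psi^{d-1}
=\chi(M)\,\omega_d\int_\R\psi^{d+1}.
\end{equation}

We compare $\varphi_1$ with $\varphi_0$. They agree where $|\delta|\ge r$. Suppose that $|\delta(x)|<r$, let $y$ be the nearest boundary point, and let $L$ be the inner tangent half-space at $y$. A point $z$ of the symmetric difference $M\triangle L$ avoids the two open unit balls tangent at $y$, so $|\langle z-y,\mathbf n\rangle|\le|z-y|^2/2$. Hence $(M\triangle L)\cap B(x,r)$ has volume $O(r^{d+1})$. Replacing $M$ by $L$ in the convolution shows that
\[
\varphi_1(x)=\varphi_0(x)+O(r),\qquad
\nabla^2\varphi_1(x)=r^{-2}\Phi''(\delta/r)\,\mathbf n\mathbf n^{\top}+O(r^{-1}).
\]
The second estimate also holds for $\varphi_0$. Therefore $\varphi_t=(1-t)\varphi_0+t\varphi_1$ satisfies $\det\nabla^2\varphi_t=O(r^{-d-1})$.

The cofactor matrix of a Hessian is divergence-free, so two integrations by parts yield
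\[
\frac{d}{dt}F(\varphi_t)=(d+1)\int(\varphi_1-\varphi_0)\det(-\nabla^2\varphi_t).
\]
The integrand is $O(r^{-d})$ on a set of volume $O(r\vol M)$ and vanishes elsewhere. Thus $r^dF(\varphi_1)=r^dF(\varphi_0)+O(r\vol M)$, and \eqref{eq:model} completes the proof.
\end{proof}

\subsection{Null forms}\label{sec:null}
On a closed manifold, the reach condition does not let us treat the curvature as constant across a configuration. We therefore use statistics whose leading term integrates to zero on every compactly supported graph. This makes them insensitive to oscillations.

\begin{definition}
Let $d$ be even. A \emph{null form with coefficient $\beta$} is a $d$-linear form $\Lambda$ on smooth maps $\R^d\to\R^{D-d}$ such that, for some constants $C$ and $R$:
\begin{enumerate}
\item[(N1)] $|\Lambda(U_1,\dots,U_d)|\le C\prod_a\sup_{|z|\le R}|\nabla^2U_a(z)|$;
\item[(N2)] $\int_{\R^d}\Lambda\big(U_1(y+\cdot),\dots,U_d(y+\cdot)\big)\,dy=0$ if some $U_a$ has compact support;
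\item[(N3)] $\Lambda(U,\dots,U)=\beta\,\Eu(\nabla^2U)$ if $U$ is a polynomial of degree at most $2$.
\end{enumerate}
Put $\rho=r^{2/3}$ and $u^{y,r}(z)=r^{-2}u(y+rz)$. A function $\Theta$ on $M$ is \emph{modeled on $\Lambda$ at scale $r$} if, for the chart $u$ at every point of $M$,
\[
\Theta\big(y,u(y)\big)=\Lambda(u^{y,r},\dots,u^{y,r})+O(\rho)\qquad\text{for }|y|\le\rho .
\]
\end{definition}

By (N1), the right side depends only on $u$ in $B(y,Rr)$. Lemma \ref{lem:null} shows that such a function satisfies
\begin{equation}\label{eq:null}
\int_M\Theta=\beta(2\pi)^{d/2}\chi(M)+O(r^{1/6}\vol M).
\end{equation}

\subsection{Closed manifolds}

\begin{proposition}\label{prop:closed}
For even $d$, the class $\cM_{d,D}$ has a $(d+2)$-point formula whose constants do not depend on $D$.
\end{proposition}

\begin{proof}
\emph{Step 1: a weight on flat configurations.}
For $z=(z_0,\dots,z_{d+1})\in(\R^d)^{d+2}$, define $w_i(z)$ by requiring that $\sum_iw_it_i$ be the determinant with rows $(1,z_i,t_i)$. Then $\sum_iw_i=0$ and $\sum_iw_iz_i=0$. Set
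\[
Q(z)=\sum_iw_i\,z_iz_i^\top,\qquad P(z)=\det Q(z).
\]
Both are translation invariant. A linear map $T$ of $\R^d$ changes $w_i$ to $(\det T)w_i$, changes $Q$ to $(\det T)TQT^\top$, and changes $P$ to $(\det T)^{d+2}P$. Thus $P$ is $O(d)$-invariant. It is also homogeneous of degree $d+2$ in each group of variables $z^b=(z_0^b,\dots,z_{d+1}^b)$, where the superscript denotes the $b$th coordinate. It is not zero: at $(0,e_1,\dots,e_d,-\mathbf 1)$, where $\mathbf 1=\sum_ae_a$, we have $Q=\pm(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$.

Let $g\ge0$ be a nonzero smooth function of $z$ that is invariant under rigid motions and reflections and vanishes on configurations of diameter greater than $1$. Define $H=P(\partial_z)g$, which has the same invariance and support properties. Below, $\int dz$ denotes integration over configurations with $z_0=0$, or equivalently over configurations modulo translation. The degree of $P$ is even, so every smooth translation-invariant $\phi$ satisfies
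\begin{equation}\label{eq:parts}
\int H\phi\,dz=\int g\,P(\partial_z)\phi\,dz .
\end{equation}
Moreover, $P(\partial_z)\phi=0$ if $\phi$ is a polynomial of degree less than $d+2$ in some $z^b$.

\emph{Step 2: the null form.}
Write $[U]=\sum_iw_i(z)U(z_i)$, and set
\[
\Lambda(U_1,\dots,U_d)=\int H(z)\prod_{a=1}^{d/2}\big\langle[U_{2a-1}],[U_{2a}]\big\rangle\,dz .
\]
Because $[U]=0$ for affine $U$, Taylor's theorem gives (N1).

To prove (N2), expand the product. Each term evaluates the maps $U_a$ at points whose indices form a set $S=\{i_1,\dots,i_d\}$ of size at most $d$. It suffices to show that integrating $Hw_{i_1}\cdots w_{i_d}$ over the points outside $S$ gives zero. The result of that integration is translation invariant and compactly supported modulo translation. Its Fourier transform is
\[
\int H\,w_{i_1}\cdots w_{i_d}\exp\Big(\sqrt{-1}\sum_{i\in S}\langle\xi_i,z_i\rangle\Big)dz,
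\qquad\text{where }\sum_{i\in S}\xi_i=0 .
\]
The $\xi_i$ span at most $d-1$ dimensions, so after a rotation they are orthogonal to $e_d$. The factor that multiplies $H$ is then a polynomial of degree $d$ in $z^d$, and the integral vanishes by \eqref{eq:parts}.

To prove (N3), first let $A$ be a real diagonal matrix. In the expansion of $(\tr AQ)^d$, the monomial $\prod_bQ_{bb}^{n_b}$ has degree $d+2n_b$ in $z^b$. Since $\sum_b n_b=d$, the operator $P(\partial_z)$ annihilates this monomial unless every $n_b=1$, in which case the result is constant. Hence
\[
P(\partial_z)(\tr AQ)^d=c_*\det A
\]
for a constant $c_*$. By orthogonal invariance, this holds for all symmetric $A$. Applying $\det(\partial_A)$ turns the left side into $d!\,P(\partial_z)P$, which is positive because $P$ is a nonzero real homogeneous polynomial. Therefore $c_*\ne0$.

If $U$ is quadratic with vector-valued Hessian $A$, then $[U]=\frac12\tr AQ$. Using $|v|^d=\E\langle\zeta,v\rangle^d/(d-1)!!$ and \eqref{eq:parts}, we obtain (N3) with
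\[
\beta=\frac{c_*\int g\,dz}{2^d\,(d-1)!!}\ne0 .
\]

\emph{Step 3: the kernel.}
For a configuration $x$ of $d+2$ points in $\R^D$, let $x^*$ be its projection onto a least-squares affine $d$-plane. Put $\widetilde H(x)=H(x^*)$ if $x$ has diameter at most $2$, and put $\widetilde H(x)=0$ otherwise. If $z$ is any configuration in a $d$-plane of $\R^D$ and $|x-z|$ is small, then
\begin{equation}\label{eq:lip}
\widetilde H(x)=H(z)+O(|x-z|).
\end{equation}
To see this, note that $|x^*-z|\le2|x-z|$, and center both configurations. The projection from one plane to the other is a contraction, so it is a convex combination of isometries. One of these isometries brings $x^*$ within $|x^*-z|$ of $z$, and $H$ is Lipschitz.

Define
\[
\Theta(x_0)=r^{-d(d+2)}\int_{M^{d+1}}\widetilde H(x/r)\,
\Big|\bigwedge_{i=1}^{d+1}\frac{x_i-x_0}{r}\Big|^d\,dx_1\cdots dx_{d+1}.
\]
In a chart, write $x_i=(y+rz_i,u(y+rz_i))$ with $z_0=0$ and $|y|\le\rho$. Here $\nabla u=O(\rho)$, so $dx_i=r^d(1+O(\rho^2))\,dz_i$, and $\widetilde H(x/r)=H(z)+O(\rho)$ by \eqref{eq:lip}. Also,
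\[
(x_i-x_0)/r=Lz_i+r\,(0,U(z_i)),
\]
where $Lz=(z,\nabla u(y)z)$ and the bounded map $U$ is $u^{y,r}$ minus its first-order Taylor polynomial at $0$. In the wedge product, the term with no factor of $U$ vanishes. The terms with one such factor add up to $\pm r\,Le_1\wedge\dots\wedge Le_d\wedge(0,[U])$, and the remaining terms are $O(r^2)$. The wedge product therefore has norm $r\big(|[u^{y,r}]|+O(\rho)\big)$. Thus $\Theta$ is modeled on $\Lambda$, and \eqref{eq:null} is the required formula.
\end{proof}

\subsection{Surfaces}
For surfaces we can save one point by subtracting a count of pairs from a count of triangles.

\begin{proposition}\label{prop:surface}
The class $\cM_{2,D}$ has a $3$-point formula whose constants do not depend on $D$.
\end{proposition}

\begin{proof}
Let $f\ge0$ be a nonzero smooth symmetric function of $(s_{01},s_{02},s_{12})$ that is compactly supported in the set of squared side lengths of nondegenerate triangles. Write $f_{ij}=\partial f/\partial s_{ij}$. For points $z_0=0,z_1,z_2$ of $\R^2$, we evaluate these functions at $s_{ij}=|z_i-z_j|^2$. Define
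\[
G(|z_1|^2)=\int f_{01}\,dz_2,\qquad g(s)=-3\int_s^\infty G,\qquad
a=\iint f\,dz_1dz_2-\int g(|z_1|^2)\,dz_1 .
\]
The function $G$ is smooth and vanishes near $0$ and $\infty$. Set
\[
\Theta(x_0)=\frac1{r^2}\bigg[\frac1{r^4}\int_{M^2}f\Big(\frac{|x_i-x_j|^2}{r^2}\Big)dx_1dx_2
-\frac1{r^2}\int_Mg\Big(\frac{|x_1-x_0|^2}{r^2}\Big)dx_1-a\bigg].
\]
Parametrize the $x_i$ as in the previous proof, and now write $U=u^{y,r}$ and $U_i=U(z_i)$. Then
\[
r^{-2}|x_i-x_j|^2=|z_i-z_j|^2+r^2|U_i-U_j|^2,\qquad
dx_i=r^2\big(1+\tfrac12r^2|\nabla U(z_i)|^2+O(\rho^4)\big)dz_i .
\]
Both correction terms are $O(\rho^2)$. Because $\rho^4/r^2=\rho$, Taylor expansion gives $\Theta=\Lambda(U,U)+O(\rho)$, where $\Lambda$ is the symmetric bilinear form with
\begin{align*}
\Lambda(U,U)={}&\iint\Big(\sum_{i<j}f_{ij}|U_i-U_j|^2+\frac f2\sum_{i=1}^2|\nabla U(z_i)|^2\Big)dz_1dz_2\\
&-\int\Big(g'\,|U_1-U_0|^2+\frac g2|\nabla U(z_1)|^2\Big)dz_1 .
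\end{align*}
This form is a sum over the coordinates of $U$, so we may check identities on scalar functions.

If $\ell$ is affine with gradient $b$, then
\[
2\Lambda(U,\ell)=\iint\sum_{i=1}^2\dv_{z_i}\big(f\,(U_i-U_0)\,b\big)-\int\dv_{z_1}\big(g\,(U_1-U_0)\,b\big)=0 .
\]
We may therefore subtract first-order Taylor polynomials from both arguments, which proves (N1).

For (N2), integrate $\Lambda(U(y+\cdot),W(y+\cdot))$ over $y$. By the symmetry of $f$, each of the three terms with $f_{ij}$ contributes
\[
\iint G(|y-y'|^2)\,(U(y)-U(y'))\,(W(y)-W(y'))\,dy\,dy' .
\]
Together they cancel the term with $g'=3G$. What remains is $(\iint f-\frac12\int g)\int\langle\nabla U,\nabla W\rangle$. The same cancellation occurs in $\Lambda(\ell,\ell)$ and gives $0=(\iint f-\frac12\int g)|b|^2$. This proves (N2).

On scalar quadratics with Hessian $A$, the form is $O(2)$-invariant, so it equals $\alpha(\tr A)^2+\beta\det A$. Apply (N2) to $t^{-2}U(t\,\cdot)$ for a nonzero compactly supported $U$, rescale $y$, and let $t\to0$. Since $\int\det\nabla^2U=0$, we get $\alpha\int(\Delta U)^2=0$, so $\alpha=0$. For $d=2$, the quantity $\Eu$ is the sum of the determinants of the coordinates. Hence (N3) holds, and so does \eqref{eq:null}.

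It remains to show that $\beta\ne0$. Let $M$ be the unit sphere in $\R^3$. The area of $\{x_1:|x_1-x_0|^2\le t\}$ is $\pi t$ for $t\le4$, exactly as in the plane. For fixed $x_0$ and $x_1$, the map $x_2\mapsto(|x_2-x_0|^2,|x_2-x_1|^2)$ is two-to-one, with Jacobian
\[
4|\det(x_0,x_1,x_2)|=8\mathsf A\sqrt{1-\mathsf R^2}.
\]
Here $\mathsf A$ and $\mathsf R$ are the area and circumradius of the Euclidean triangle $x_0x_1x_2$. In the plane, the Jacobian is $8\mathsf A$. Consequently, for small $r$,
\[
\Theta=\int\frac{\pi f(s)}{4\mathsf A(s)}\cdot\frac{(1-r^2\mathsf R(s)^2)^{-1/2}-1}{r^2}\,ds ,
\]
which has a positive limit as $r\to0$. By \eqref{eq:null}, $\beta>0$.
\end{proof}

\section{Convergence}\label{sec:convergence}

\begin{theorem}\label{thm:upper}
There is a constant $C=C(d)$ such that, for all $V\ge1$, $0<\eps<1$, and $D>d$,
\begin{align*}
n_\chi(\cR_d,V,\eps)&\le(C/\eps)^C\,V^{d/(d+1)},\\
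n_\chi(\cM_{d,D},V,\eps)&\le(C/\eps)^C\,V^{(d+1)/(d+2)},\\
n_\chi(\cM_{2,D},V,\eps)&\le(C/\eps)^C\,V^{2/3}\qquad(\text{when }d=2).
\end{align*}
\end{theorem}

\begin{proof}
Lemma \ref{lem:estimate} shows that a $k$-point formula makes \eqref{eq:estimator} accurate with $(C/\eps)^CV^{1-1/k}$ samples. Apply it to Propositions \ref{prop:region}, \ref{prop:closed}, and \ref{prop:surface}. For closed manifolds of odd dimension, take $\hat\chi=0$.
\end{proof}

\section{Optimality}\label{sec:optimality}

For a region or closed manifold $E$, let $\mu_j(E)$ be the image of the volume measure on $E^j$ under
\[
(x_1,\dots,x_j)\mapsto(x_2-x_1,\dots,x_j-x_1).
\]
In particular, $\mu_1(E)=\vol E$.

\begin{definition}
Let $I$ be a linear combination of Betti numbers, and let $k\ge1$. A \emph{$k$-point obstruction} for $I$ in $\cC$ is a finite signed measure $\nu$ on a family of members of $\cC$ such that
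\[
\int\mu_j(E)\,d\nu(E)=0\quad(1\le j\le k),\qquad\int I(E)\,d\nu(E)\ne0 .
\]
We require the members of the family to lie in a common ball and to have bounded volume and bounded $I$.
\end{definition}

Lemma \ref{lem:match} shows that a $k$-point obstruction forces $n_I(\cC,V,\eps)\ge cV^{k/(k+1)}$ for small $\eps$ and large $V$.

\begin{theorem}\label{thm:lower}
There are constants $c,\eps_0>0$ such that, for all $\eps\le\eps_0$, $D\ge3$, and sufficiently large $V$,
\[
n_\chi(\cR_d,V,\eps)\ge cV^{d/(d+1)},\qquad n_\chi(\cM_{2,D},V,\eps)\ge cV^{2/3}.
\]
\end{theorem}

\begin{proof}
\emph{Regions.} We construct a $d$-point obstruction. For symmetric $A$ near $\frac14\mathrm{Id}$, the ellipsoid $E_A=\{x:x^\top Ax\le1\}$ belongs to $\cR_d$. Let $\psi\ge0$ be a nonzero smooth function supported on such matrices, and put
\[
d\nu=(\det A)^{1/2}\,\big(\det(\partial_A)\psi\big)(A)\,dA .
\]
Let $j\le d$. The density of $\mu_j(E_A)$ at $(t_2,\dots,t_j)$ is $\vol\bigcap_{i=1}^j(E_A-t_i)$, where $t_1=0$. After the substitution $x\mapsto A^{1/2}x$, this is $(\det A)^{-1/2}$ times the volume of an intersection of unit balls. The latter volume depends only on the numbers $t_i^\top At_l$.

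The $t_i$ span at most $d-1$ dimensions. In a suitable orthonormal basis, these numbers therefore do not involve the last row or column of $A$. Every term of $\det(\partial_A)$ contains a derivative with respect to an entry of the last row. Integrating over that entry first gives $\int\mu_j(E_A)\,d\nu=0$. On the other hand, $\chi(E_A)=1$, so \eqref{eq:cayley} with $s=\frac12$ gives
\[
\int\chi(E_A)\,d\nu=(-1)^d\,\frac{d!}{2^d}\int\psi(A)(\det A)^{-1/2}\,dA\ne0 .
\]

\emph{Surfaces.} It suffices to construct a $2$-point obstruction in $\R^3$. Let $S_t$ be the centered sphere with squared diameter $t$. Its area is $\pi t$, and the image of the measure on $S_t\times S_t$ under the squared distance has density $\pi^2t\,\mathbf 1_{[0,t]}$.

Let $E$ be the union of two unit spheres whose centers are $10$ apart. Its squared-distance density is twice that of $S_4$, plus a cross term $\phi\ge0$ that is supported in $[64,144]$. The function $\phi$ is Lipschitz. Indeed, a point at distance $\ell$ from the center of the other sphere contributes the density $\pi/\ell$ on $[(\ell-1)^2,(\ell+1)^2]$, and $\ell$ itself has a bounded density on $[9,11]$.

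Let $\nu_E$ be the law of a uniformly random rotation of $E$, and put
\[
\nu=\nu_E-2\delta_{S_4}+\int_{64}^{144}\frac{\phi'(t)}{\pi^2t}\,\delta_{S_t}\,dt .
\]
All of these surfaces have reach at least $1$. The signed total area is $\pi^{-1}\int\phi'=0$. The signed squared-distance density is $\phi(s)+\int_s^\infty\phi'=0$, so rotation invariance gives $\int\mu_2\,d\nu=0$. Finally,
\[
\int\chi\,d\nu=\frac2{\pi^2}\int\frac{\phi'(t)}t\,dt=\frac2{\pi^2}\int\frac{\phi(t)}{t^2}\,dt>0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:only}
Let $I=\sum_{j=0}^{d-1}a_jb_j$, where $b_j$ is the $j$th Betti number, and suppose that $I$ is not a multiple of $\chi$. For every $k\ge1$, there are $c,\eps>0$, depending on $I$ and $k$, such that $n_I(\cR_d,V,\eps)\ge cV^{k/(k+1)}$ for all large $V$.
\end{theorem}

\begin{proof}
Choose $j\le d-2$ with $a_j+a_{j+1}\ne0$. The boundary of the box $[0,3k+5]\times[0,1]^{j+1}\subset\R^{j+2}\subset\R^d$ is a cubical $(j+1)$-sphere. Its open cells $(3i,3i+1)\times(0,1)^j\times\{0\}$, for $1\le i\le k+1$, have disjoint closures. For $\xi\in\{0,1\}^{k+1}$, obtain $K_\xi$ by deleting the $i$th of these cells whenever $\xi_i=1$.

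If $\xi\ne0$, then the reduced homology of $K_\xi$ has rank $|\xi|-1$ in degree $j$ and vanishes in other degrees. Thus
\[
I(K_\xi)=a_0+a_j(|\xi|-1)+(a_j+a_{j+1})\mathbf 1[\xi=0].
\]
Lemma \ref{lem:thicken} gives smooth sets $E_\xi\simeq K_\xi$ such that the membership of any given point in $E_\xi$ depends on at most one bit of $\xi$. After a common dilation, all of them belong to $\cR_d$.

Let $\nu=\sum_\xi(-1)^{|\xi|}\delta_{E_\xi}$. For any $l\le k$ points, the product $\prod_{i\le l}\mathbf 1_{E_\xi}(x_i)$ ignores some bit, so its alternating sum is zero. Hence $\int\mu_l\,d\nu=0$. The alternating sum also annihilates affine functions of $\xi$, so $\int I\,d\nu=a_j+a_{j+1}\ne0$. Now apply Lemma \ref{lem:match}.
\end{proof}

\begin{remark}\label{rem:density}
The proof of Lemma \ref{lem:match} is unchanged if each set carries a constant multiple $t\in[1,2]$ of its volume measure, which multiplies $\mu_j$ by $t^j$. Take unit balls with $k+1$ distinct weights $t_i$, and solve the Vandermonde system $\sum_i\nu_i=1$ and $\sum_i\nu_it_i^j=0$ for $1\le j\le k$. This gives a $k$-point obstruction for $\chi$ for every $k$. Thus no exponent below $1$ works at every accuracy if the density is only known to be uniform within a factor of $2$.
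\end{remark}

\section{Conclusions}

A uniform sample can reveal the Euler characteristic per unit volume long before it covers its support. The optimal exponent is $d/(d+1)$ for regions in $\R^d$ and $2/3$ for closed surfaces.

Three questions remain. First, we do not know the optimal exponent for closed manifolds of even dimension $d\ge4$. Multiplying our surface obstruction by a unit $(d-2)$-sphere gives a $2$-point obstruction, so for $D\ge d+2$ the exponent lies between $2/3$ and $(d+1)/(d+2)$. Second, our lower bounds use widely scattered components, and we do not know whether they persist for connected supports. Third, we have not optimized the power of $1/\eps$, and the power that our proofs give is large.

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

\begin{lemma}\label{lem:estimate}
If $\cC$ is $\cR_d$ or $\cM_{d,D}$ and has a $k$-point formula with $k\ge2$, then $n_\chi(\cC,V,\eps)\le(C/\eps)^CV^{1-1/k}$ for $V\ge1$ and $0<\eps<1$. Here $C$ depends only on $d$, $k$, and the constants of the formula.
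\end{lemma}

\begin{proof}
Let $v=\vol M$, and suppose that $n\ge2k$ and $n\ge tv^{1-1/k}$ with $t\ge1$. Let $h$ be a kernel on $j\le k$ points that is bounded by $B$ and vanishes on tuples of diameter at least $c_0$. Then $v^{j-1}\bar h$ has mean $v^{-1}\int_{M^j}h=O(B)$.

Disjoint index tuples give independent terms of $\bar h$. The fraction of pairs of tuples that share exactly $i\ge1$ indices is $O(n^{-i})$. For such a pair, the product of the two terms vanishes unless all $2j-i$ points are within $c_0$ of a shared point. The covariance is therefore $O(B^2v^{-(2j-i-1)})$. Because $v\ge c$,
\begin{equation}\label{eq:var}
\operatorname{var}(v^{j-1}\bar h)\le CB^2\sum_{i=1}^j\frac{v^{i-1}}{n^i}
\le CB^2\sum_{i=1}^j t^{-i}v^{i/k-1}\le\frac{CB^2}{t}.
\end{equation}

Choose $r=c\eps^{1/\gamma}$ so that the error in Definition \ref{def:formula} is at most $\eps v/2$. Let $B=r^{-C}\ge1$ bound the kernels $h_j$, and let $s=c'\eps/B$. The kernel $h=\mathbf 1[|x-x'|\le s]/(\omega_ds^d)$ satisfies $v^{-1}\int_{M^2}h=1+O(s)$. For closed manifolds, this follows from the charts. For regions, it holds because the points within $s$ of the boundary have volume $O(sv)$.

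Take $t=(C/\eps)^C$ with $C$ large. By \eqref{eq:var} and Chebyshev's inequality, with probability at least $2/3$ we have
\[
\hat v/v=1+O(s)\qquad\text{and}\qquad v^{j-1}\bar h_j=v^{-1}\int_{M^j}h_j+O(s)\quad(1\le j\le k).
\]
On this event, $\hat\chi=\sum_j\int_{M^j}h_j+O(Bsv)$. The last error is at most $\eps v/2$ if $c'$ is small.
\end{proof}

\begin{lemma}\label{lem:null}
If $M\in\cM_{d,D}$ and $\Theta$ is modeled on a null form with coefficient $\beta$ at a sufficiently small scale $r$, then \eqref{eq:null} holds.
\end{lemma}

\begin{proof}
Take a maximal $\rho/2$-separated subset of $M$. It has $O(\rho^{-d}\vol M)$ points $p$, and the balls $B(p,\rho)$ have bounded overlap on $M$. Normalized bump functions give a subordinate partition of unity. In the chart $u$ at $p$, the corresponding member $\eta$ satisfies $|\nabla\eta|\le C/\rho$ and $|\nabla^2\eta|\le C/\rho^2$. On the support of $\eta$, the volume element is $1+O(\rho^2)$ and $\Eu(\mathrm{II})=\Eu(\nabla^2u)+O(\rho)$.

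Write $\Eu$ also for the symmetric $d$-linear form that it determines, and define
\[
\Gamma(u_1,\dots,u_d)(y)=\Lambda(u_1^{y,r},\dots,u_d^{y,r})-\beta\,\Eu\big(\nabla^2u_1(y),\dots,\nabla^2u_d(y)\big).
\]
By \eqref{eq:gb}, it suffices to prove that
\begin{equation}\label{eq:goal}
\int\eta\,\Gamma(u,\dots,u)\,dy=O(r^{1/6}\rho^d).
\end{equation}
Only the values of $u$ on $B(0,3\rho)$ enter the argument, so we may extend $u$ smoothly from that ball to $\R^d$. The form $\Gamma$ has three properties.
\begin{enumerate}
\item[(a)] By (N1), $|\Gamma(u_1,\dots,u_d)(y)|\le C\prod_a\sup_{B(y,Rr)}|\nabla^2u_a|$.
\item[(b)] If some $u_a$ has compact support, then $\int\Gamma(u_1,\dots,u_d)=0$. For the first term, this is (N2) after rescaling. For the second, polarize the identity $\int\tr(\operatorname{cof}(\nabla^2\phi)\nabla^2\phi_0)=0$, which holds for scalar $\phi$ and compactly supported $\phi_0$.
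\item[(c)] By (N3), $\Gamma(q,\dots,q)=0$ for quadratic $q$.
\end{enumerate}

Let $\sigma=r^{5/6}$, so that $r/\sigma=\sigma/\rho=r^{1/6}$. Let $\bar u$ be the convolution of $u$ with an even mollifier of radius $\sigma$, and put $\tilde u=u-\bar u$. On $B(0,2\rho)$,
\[
|\nabla^2\bar u|+|\nabla^2\tilde u|\le C,\qquad|\nabla^3\bar u|\le C/\sigma,\qquad
|\nabla\tilde u|\le C\sigma,\qquad|\tilde u|\le C\sigma^2 .
\]
Compare $\bar u$ with its second-order Taylor polynomial at $y$. Properties (a) and (c) give $\Gamma(\bar u,\dots,\bar u)(y)=O(r/\sigma)$ for $|y|\le\rho$.

The difference $\Gamma(u,\dots,u)-\Gamma(\bar u,\dots,\bar u)$ is a sum of $d$ terms. Each term has $\tilde u$ in one slot and $u$ or $\bar u$ in the others. Write such a term as $T(\tilde u)$, where $T$ is linear. By (b), $\int T(\eta\tilde u)=0$, so
\[
\int\eta(y)\,T(\tilde u)(y)\,dy=-\int T\big((\eta-\eta(y))\,\tilde u\big)(y)\,dy .
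\]
The last integrand vanishes for $|y|>\rho+Rr$. For the other $y$, the Hessian of $(\eta-\eta(y))\tilde u$ on $B(y,Rr)$ is
\[
O(r/\rho+\sigma/\rho+\sigma^2/\rho^2)=O(r^{1/6}).
\]
Property (a) now gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:match}
Let $\cC$ be $\cR_d$ or $\cM_{d,D}$, and let $\nu$ be a $k$-point obstruction for $I$ in $\cC$. There are $c,\eps_0>0$, depending on $\nu$ and $I$, such that $n_I(\cC,V,\eps)\ge cV^{k/(k+1)}$ for $\eps\le\eps_0$ and all large $V$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\nu$. Divide the positive and negative parts of $\nu$ by its total variation. Complete them to probability laws $P_+$ and $P_-$ by adding mass at the empty set, for which $I=0$ and $\mu_j=0$. These laws have the same expected $\mu_j$ for $1\le j\le k$. In particular, they have the same mean volume $\bar v>0$. Their means of $I$ differ by some $\Delta>0$. Suppose that all the sets lie in $B(0,R)$ and have volume at most $w$, and put $\eps_0=\Delta/(4w)$.

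Let $N=\lfloor V/w\rfloor$. Fix $N$ cubes of side $L$ at mutual distances greater than $2R+2$. Under the hypothesis $\pm$, draw $E_1,\dots,E_N$ independently from $P_\pm$, draw $Z_i$ independently and uniformly from the $i$th cube, and let
\[
M=\bigcup_i(E_i+Z_i).
\]
Then $\vol M\le Nw\le V$, and $M\in\cC$ unless it is empty. We observe a Poisson process on $M$ with intensity $\lambda\le1$ per unit volume.

List the observed points of one piece in random order. Record their number $j$ and their differences from the first point. The part of the law of this record with a given $j$ is
\[
\frac{\lambda^j}{j!}\,\E_\pm\big[e^{-\lambda\vol E}\mu_j(E)\big]
=\sum_{l\ge0}\frac{(-1)^l\lambda^{j+l}}{j!\,l!}\,\E_\pm\big[(\vol E)^l\mu_j(E)\big],
\]
where $\mu_0=1$. The measure $(\vol E)^l\mu_j(E)$ is a marginal of $\mu_{j+l}(E)$, so the terms with $j+l\le k$ agree under the two hypotheses. The two laws of the record are therefore within $\sum_{t>k}(2\lambda w)^t/t!\le C\lambda^{k+1}$ in total variation.

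Conditionally on the untranslated points, the first observed point is uniform on a translate of the $i$th cube by a vector of length at most $R$. Its conditional law is thus within $C/L$ of the uniform law on that cube. By independence, the two laws of the whole process are within $CN(\lambda^{k+1}+1/L)$ of each other. This is at most $1/10$ if $\lambda=cN^{-1/(k+1)}$ with $c$ small, and $L$ is large.

Let $n=\lfloor\lambda N\bar v/2\rfloor$. As $N\to\infty$, Chebyshev's inequality shows that, with probability tending to $1$, the process has at least $n$ points and $|I(M)-N\E_\pm I|<N\Delta/4$. Given $M$ and at least $n$ points, a random selection of $n$ of them is an independent uniform sample. An estimator with error at most $\eps_0\vol M\le N\Delta/4$ would then identify each hypothesis with probability at least $2/3-o(1)$. This contradicts the bound $1/10$. Hence $n_I(\cC,V,\eps_0)>n\ge cV^{k/(k+1)}$.
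\end{proof}

\begin{lemma}\label{lem:thicken}
To each finite subcomplex $K$ of the unit cubical lattice in $\R^d$, one can assign a compact $d$-manifold $E(K)\supset K$ with smooth boundary such that the inclusion is a homotopy equivalence. Whether $x\in E(K)$ depends only on which cells at a nearest lattice point of $x$ belong to $K$.
\end{lemma}

\begin{proof}
Let $p$ be smooth, even, and $1$-periodic, with $p=0$ on $[0,\frac18]$, $p'>0$ on $(\frac18,\frac14)$, and $p=1$ on $[\frac14,\frac12]$. Given $x$, form a random cell by choosing its factors independently. The $i$th factor is the lattice interval that contains $x_i$ with probability $p(x_i)$, and it is the integer nearest to $x_i$ otherwise. Let $\phi(x)$ be the probability that this cell belongs to $K$, and put $E(K)=\{\phi\ge\frac12\}$. The function $\phi$ is smooth and compactly supported, equals $1$ on $K$, and has the stated locality.

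Because $K$ is closed under taking faces, membership in $K$ is a monotone function of the $d$ choices. Thus $\phi$ does not decrease when a coordinate moves toward its nearest integer. If $0<\phi(x)<1$, then some choice with $0<p(x_i)<1$ is pivotal with positive probability, so $\partial_i\phi(x)\ne0$. Hence $E(K)$ has smooth boundary.

Let $\theta$ send $[m-\frac14,m+\frac14]$ to $m$ and map $[m+\frac14,m+\frac34]$ increasingly and linearly onto $[m,m+1]$, for each integer $m$. Apply $\theta$ coordinatewise. If $\phi(x)>0$, then the smallest possible random cell belongs to $K$, and it contains $\theta(x)$. Thus $\theta(E(K))\subset K$. The straight-line homotopy from the identity to $\theta$ moves coordinates toward their nearest integers, so it preserves both $E(K)$ and $K$. Therefore $\theta$ is a homotopy inverse of the inclusion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Annals of Statistics}, 47, 2019.

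\bibitem{All} C.~B. Allendoerfer. The Euler number of a Riemann manifold. \emph{American Journal of Mathematics}, 62, 1940.

\bibitem{B12} S.~Balakrishnan, A.~Rinaldo, D.~Sheehy, A.~Singh, and L.~Wasserman. Minimax rates for homology inference. In \emph{AISTATS}, 2012.

\bibitem{B13} S.~Balakrishnan, A.~Rinaldo, A.~Singh, and L.~Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666, 2013.

\bibitem{BCO} J.~M. Ball, J.~C. Currie, and P.~J. Olver. Null Lagrangians, weak continuity, and variational problems of arbitrary order. \emph{Journal of Functional Analysis}, 41, 1981.

\bibitem{CSS} S.~Caracciolo, A.~D. Sokal, and A.~Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Advances in Applied Mathematics}, 50, 2013.

\bibitem{CO} L.-M. Cruz-Orive. Particle size-shape distributions: the general spheroid problem. I. \emph{Journal of Microscopy}, 107, 1976.

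\bibitem{Elek} G.~Elek. Betti numbers are testable. In \emph{Fete of Combinatorics and Computer Science}. Springer, 2010.

\bibitem{Fed} H.~Federer. Curvature measures. \emph{Transactions of the American Mathematical Society}, 93, 1959.

\bibitem{Gor} C.~Gorski. Detection of first homology via random geometric graphs in the thermodynamic regime. arXiv:2608.25065, 2026.

\bibitem{HB} A.~Hickok and A.~J. Blumberg. An intrinsic approach to scalar-curvature estimation for point clouds. arXiv:2308.02615, 2023.

\bibitem{KR} M.~Kearns and D.~Ron. Testing problems with sublearning sample complexity. \emph{Journal of Computer and System Sciences}, 61, 2000.

\bibitem{KW} J.~M. Klusowski and Y.~Wu. Estimating the number of connected components in a graph via subgraph sampling. \emph{Bernoulli}, 26, 2020.

\bibitem{LR} R.~Lachi\`eze-Rey. Bicovariograms and Euler characteristic I. Regular sets. arXiv:1510.00501, 2015.

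\bibitem{LW} G.~Lerman and J.~T. Whitehouse. High-dimensional Menger-type curvatures. Part I. \emph{Revista Matem\'atica Iberoamericana}, 27, 2011.

\bibitem{MN} F.~M\'emoli and T.~Needham. Distance distributions and inverse problems for metric measure spaces. \emph{Studies in Applied Mathematics}, 149, 2022.

\bibitem{Mil} J.~Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{NSW} P.~Niyogi, S.~Smale, and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete \& Computational Geometry}, 39, 2008.

\bibitem{RRSS} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM Journal on Computing}, 39, 2009.

\bibitem{Wein} S.~Weinberger. The complexity of some topological inference problems. \emph{Foundations of Computational Mathematics}, 14, 2014.

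\end{thebibliography}
\end{document}
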